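\documentclass{amsart}
\usepackage{amssymb,fullpage}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\whh{W_{hh}}\def\wxh{W_{xh}}\def\why{W_{hy}}
\def\E{\mathbb E}\def\R{\mathbb R}\def\TT{\mathbb T}\def\BB{\mathbb B}
\def\HH{\mathcal H}\def\LL{\mathcal L}\def\EE{\mathcal E}
\def\GG{\mathcal G}\def\KK{\mathcal K}\def\HS{\mathrm{HS}}

\title{The memory rate of Elman-type RNNs in the mean-field regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how much of its input stream a mean-field $\tanh$ RNN with hidden weights bounded by $R$ can reproduce after a long lag $L$. The answer is of order $R^2$ bits per time step, regardless of the lag. For large $R$, a chaotic network achieves this rate with output weights bounded independently of $L$. No network, of any width, exceeds $R^2/(2e)$ nats per step until the norm of its output weights reaches $L^{(1/2+o(1))L}$, and at that scale recall becomes perfect for every $R>0$. As a consequence, gradient flow with truncated hidden weights needs time at least $(L!)^{1-o(1)}$ to bring the loss below a level given by the distortion-rate function of the data.
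\end{abstract}

\maketitle

\section{Introduction}

A recurrent neural network (RNN) has access to the past only through its hidden state. Classical bounds on what this state can hold grow with the number of neurons, so they say nothing about the infinite-width limits in which training is usually analyzed. One might expect memory to be free in such limits.

The mean-field theory of Elman-type RNNs, developed by Agazzi, Lu and Mukherjee \cite{ALM}, appears to support this expectation. To make training well posed, they confine the hidden weights to an interval $[-R,R]$. They then prove universal approximation, and global optimality of convergent training trajectories, for every $R>0$ and every memory length $L$. The value of $R$ plays no role in these conclusions, because the past can be carried as a very faint signal and amplified at the end by the output weights.

This paper asks what $R$ controls once the amplification is accounted for. We consider the simplest memory task, which is to report at each time a function of the input seen $L$ steps earlier. It turns out that $R$ limits the \emph{rate} at which information can pass through the network. Below a rate of order $R^2$, arbitrarily long lags need no growth of the output weights. Above it, they need factorial growth.

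\subsection{Previous results}

The model of \cite{ALM} rests on the neuronal embeddings of Nguyen and Pham \cite{NP}. Its expressivity theorem is qualitative and gives no bound on the output weights or on the training time.

Delayed recall is the task behind Jaeger's memory capacity \cite{Jaeger}. Bounds on that quantity \cite{Jaeger,GGO} and on Fisher memory \cite{GHS} are stated in terms of the width. For random linear reservoirs, Ballarin, Grigoryeva and Ortega \cite{BGO} observed numerically that the new direction contributed by each lag shrinks faster than exponentially, and fitted this decay by a random matrix approximation. That observation is the closest precursor of our factorial threshold.

The closest rigorous results concern the \emph{curse of memory}. Li, Han, E and Li \cite{LHEL} identified it for linear RNNs. Wang, Li and Li \cite{WLL} proved, in continuous time, that targets approximated by nonlinear RNNs with bounded weights have exponentially decaying memory, provided the approximation is stable and the memory of the perturbed networks decays uniformly. We assume neither stability nor fading memory. This changes the answer: some streams can be delayed arbitrarily at bounded cost, while for the others the cost is worse than exponential.

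Several of our tools are borrowed. Storing data in the digits of a real state is familiar from Siegelmann and Sontag \cite{SS}, and writing a message into a chaotic orbit by tiny perturbations from Hayes, Grebogi and Ott \cite{HGO}. Populations indexed by an angle, with cosine connectivity, come from the ring model \cite{BLS}. Covering orbits by means of singular values goes back to Douady and Oesterl\'e \cite{DO}; see \cite{MPPF} for data-rate bounds for networks and \cite{RZ} for dimension bounds for neural fields. Our main analytic lemma uses Carleman linearization \cite{Carleman} and is in the spirit of Cohen and DeVore \cite{CD}, who showed that a holomorphic map almost preserves the decay rate of Kolmogorov widths. We need that rate to improve at each of $L$ steps of a dynamics that may be expanding.

\subsection{Contributions}

Let $D$ be the distortion-rate function of the stream to be recalled. We prove the following as $L\to\infty$.
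\begin{enumerate}
\item For $R$ above an absolute constant, the error $D(cR^2)$ can be approached with output weights that do not grow with $L$. The network implements an expanding map of a torus exactly.
\item For every $R$ and every $\kappa>0$, the error stays above $D(R^2/(2e))$ as long as the output weights have norm at most $L^{(1/2-\kappa)L}$. This is uniform over the width, the input weights and the hidden weights.
\item Output weights of norm $(9\sqrt L/R)^L$ give vanishing error, so the exponent $1/2$ is sharp. The corresponding time scale for training is $L^{(1+o(1))L}$.
\end{enumerate}

Section~\ref{s:notation} sets up the model and Section~\ref{s:results} states the results. Section~\ref{s:examples} specializes them to white noise and to uniquely ergodic dynamical systems, and Section~\ref{s:conclusions} lists what remains open. All proofs are in the appendices.

\section{Notation}\label{s:notation}

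Logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $|\cdot|$ for the Euclidean norm.

\subsection{Predictors}

The inputs form a process $(x_t)_{t\in\mathbb Z}$ in $\R^d$. The quantity to be recalled is $Y_t=\varphi(x_t)$, where $\varphi:\R^d\to\R$ is measurable.

\begin{assumption}\label{a:data}
The process $(x_t)$ is stationary and ergodic, $\E Y_0^2<\infty$, and
\begin{equation}\label{e:future}
I(Y_1,\dots,Y_m\,;\,x_{m+1},x_{m+2},\dots)=o(m).
\end{equation}
\end{assumption}

Condition \eqref{e:future} says that later inputs do not give the answer away. It holds for independent inputs, and also for the deterministic inputs of Example~\ref{ex:det}. Assumption~\ref{a:data} is in force throughout.

With $Y^m=(Y_1,\dots,Y_m)$, define
\[
D_m(r)=\inf\Big\{\tfrac1m\E|Y^m-Z|^2 : I(Y^m;Z)\le mr\Big\},\qquad r\ge0,
\]
where $Z$ ranges over random vectors in $\R^m$. The \emph{distortion-rate function} is $D(r)=\inf_mD_m(r)=\lim_mD_m(r)$ for $r>0$, and we set $D(0)=D(0+)$. These functions are convex and nonincreasing, so $D$ is continuous on $[0,\infty)$. We use the source coding theorem for ergodic sources \cite[\S7.2]{Berger}, \cite[\S9.8]{Gallager} in the following form. For $r'>r>0$ and $\eta>0$ there are arbitrarily large even $m$ and sets $\mathcal C\subset\R^m$ with
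\begin{equation}\label{e:coding}
\#\mathcal C\le e^{r'm},\qquad \tfrac1m\E\operatorname{dist}(Y^m,\mathcal C)^2\le D(r)+\eta .
\end{equation}

\subsection{RNN structure}

A network $W$ consists of a standard probability space $(\Omega,P)$ of neurons and measurable weights
\[
\wxh:\Omega\to\R^{d+1},\qquad \whh:\Omega^2\to[-R,R],\qquad \why\in\HH:=L^2(P).
\]
Let $A$ be the integral operator on $\HH$ with kernel $\whh$. The hidden states and outputs are
\begin{equation}\label{e:rnn}
h_0=0,\qquad h_t=\tanh\big(Ah_{t-1}+\wxh\cdot(x_t,1)\big),\qquad F_t=\langle\why,h_t\rangle .
\end{equation}
This is the network of \cite{ALM} with activation $\tanh$ and a constant input coordinate that supplies biases. Networks of width $n$, with recurrent matrix $\whh/n$, correspond to the uniform measure on $n$ points. We write $\|\cdot\|$ for Hilbert space and operator norms.

\subsection{Loss function}

For a lag $L$ and a run of $N$ outputs, set
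\[
\LL_{L,N}(W)=\frac1N\sum_{s=1}^N\E\,(F_{s+L}-Y_s)^2,\qquad
\EE_{L,N}(R,B)=\inf\big\{\LL_{L,N}(W):|\whh|\le R,\ \|\why\|\le B\big\}.
\]
The infimum runs over all neuron spaces and all input weights.

\begin{remark}
The target $\varphi(x_{-L})$ has memory $L$ in the sense of \cite{ALM}. There, the network is restarted $L$ steps before each output, so for this target it only has to keep the first input it sees. Here it runs along the data without restarts. Up to a factor $2$, our loss is that of \cite{ALM} averaged over the unrolling depths $L,\dots,L+N-1$.
\end{remark}

\subsection{Training dynamics}

A \emph{training trajectory} is a curve $\tau\mapsto W(\tau)$ of networks on a fixed neuron space, with $\why$ absolutely continuous in $\HH$, such that
\begin{equation}\label{e:training}
|\whh(\tau)|\le R,\qquad \partial_\tau\why=-\nabla_{\why}\LL_{L,N}(W(\tau)).
\end{equation}
The input and hidden weights may follow any rule. In particular, \eqref{e:training} covers the truncated gradient flow of \cite{ALM} applied to $\LL_{L,N}$.

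\section{Memory results}\label{s:results}

\subsection{Bounded output weights}

\begin{theorem}\label{t:chaos}
There are absolute constants $c,R_0>0$ with the following property. For $R\ge R_0$ and $\eta>0$ there are $B$ and $L_0$, depending on $R$, $\eta$ and the data, such that
\[
\EE_{L,N}(R,B)\le D(cR^2)+\eta\qquad\text{for all }N\ge L\ge L_0 .
\]
\end{theorem}

The network stores about $R^2$ angles and multiplies each by $3$ every two steps. A compressed description of the input is written near ternary position $L/2$. It reaches the leading positions $L$ steps later, is read off, and then disappears modulo $2\pi$. Any error in the multiplication would be amplified in the same way, so an approximation of fixed accuracy is of no use. Rotational symmetry of the neuron space makes the multiplication exact.

\begin{remark}\label{r:finite}
For general data the construction quantizes the input using large input weights. If $x_t$ takes finitely many values, all three families of weights can be bounded uniformly in $L$, and a single network serves for all $N$.
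\end{remark}

\subsection{The factorial threshold}

Define
\[
\bar r(R)=\max_{k\in\mathbb N}\ \frac k2\log^+\frac{R^2}{k}.
\]
Then $\bar r(R)\le R^2/(2e)$, and $\bar r(R)=0$ for $R\le1$. Our main result shows that the rate in Theorem~\ref{t:chaos} is optimal up to the constant, even among networks with vastly larger output weights.

\begin{theorem}\label{t:plateau}
Let $R>0$ and $0<\kappa<1/2$, and let $N=N_L$ satisfy $N_L/L\to\infty$. Then
\[
\liminf_{L\to\infty}\ \EE_{L,N}\big(R,L^{(1/2-\kappa)L}\big)\ \ge\ D(\bar r(R)).
\]
\end{theorem}

The proof has three steps. First, since $\|A\|_{\HS}\le R$, the orbits driven by a given input can be sorted into exponentially tight bundles using about $\bar r(R)$ nats per step (Lemma~\ref{l:labels}). This alone would handle subexponential output weights.

Second, a bundle that stays tight becomes flat. After $t$ steps it lies within about $n^{-t/2}$ of an $n$-dimensional space (Lemma~\ref{l:flat}). Taking $n$ slightly below $L$ shows that, within one bundle, a block of outputs has too few degrees of freedom to carry information at a positive rate.

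Third, the bundle followed during $L$ steps may reveal everything about one short block of inputs, but it cannot do so for most blocks. A telescoping sum of conditional entropies makes this precise. It lets us use blocks much shorter than the lag, which is what yields the exponent $1/2$.

That exponent cannot be improved.

\begin{theorem}\label{t:linear}
For every $R>0$,
\[
\lim_{L\to\infty}\ \sup_{N\ge1}\ \EE_{L,N}\big(R,(9\sqrt L/R)^L\big)=0 .
\]
\end{theorem}

This is a quantitative form of the small-signal mechanism of \cite{ALM}. The signal travels along Fourier modes, in an order that prevents recent inputs from contaminating older and much fainter ones.

\subsection{Training time}

\begin{corollary}\label{c:time}
Let $R,B_0>0$, $0<\kappa<1$ and $N_L/L\to\infty$. Uniformly over training trajectories with $\|\why(0)\|\le B_0$,
\[
\LL_{L,N_L}(W(\tau))\ge D(\bar r(R))-o(1)\qquad\text{for all }\tau\le L^{(1-\kappa)L}.
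\]
Conversely, there are training trajectories with $\why(0)=0$, and with frozen input and hidden weights, whose loss at time $(100L/R^2)^L$ tends to $0$.
\end{corollary}

\section{Examples}\label{s:examples}

\begin{example}[White noise]
Let $x_t=Y_t$ be independent standard Gaussians, so that $D(r)=e^{-2r}$. For $R\ge R_0$, the best error at long lags lies between
\[
e^{-R^2/e}-o(1)\qquad\text{and}\qquad e^{-2cR^2}+\eta
\]
for every output norm from a constant up to $L^{(1/2-\kappa)L}$. For $R\le1$ the transition is all or nothing. The best error tends to $1$, the error of the zero predictor, at norm $L^{(1/2-\kappa)L}$, and to $0$ at norm $L^{(1/2+\kappa)L}$.
\end{example}

\begin{example}[Uniquely ergodic dynamics]\label{ex:det}
For every $h_*>0$ there is a uniquely ergodic subshift $(\xi_t)$ of entropy $h_*$ on some alphabet $\{0,\dots,q-1\}$ \cite{Grillenberger}. Put
\[
x_t=\sum_{j\ge0}\xi_{t+j}(2q)^{-j},\qquad Y_t=\lfloor x_t\rfloor=\xi_t .
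\]
Then $x_{t+1}=T(x_t)$ with $T(x)=2q(x-\lfloor x\rfloor)$. This map is continuous and uniquely ergodic on the compact set of possible inputs, so the data are of the kind assumed in \cite{ALM}. The left side of \eqref{e:future} equals $H(\xi_1,\dots,\xi_m)-mh_*=o(m)$.

Taking $Z=Y^m$ gives $D(r)=0$ for $r>h_*$. Rounding $Z$ and applying Fano's inequality gives $D(r)>0$ for $r<h_*$. Hence, if $R\ge R_0$ and $h_*<cR^2$, any given accuracy is achievable at all long lags with bounded output weights. If $h_*>R^2/(2e)$, the loss of the truncated flow stays bounded away from zero for a time $(L!)^{1-o(1)}$.
\end{example}

\section{Conclusions}\label{s:conclusions}

At long lags, a mean-field RNN with hidden weights bounded by a large $R$ behaves like a channel with capacity of order $R^2$. The universality that holds for every $R$ overrides this limit only when the output weights reach the scale $\sqrt{L!}$. For recall tasks, the cutoff should therefore be at least of the order of the square root of the information rate of the data.

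Three points remain open. We have not determined the best constant between $c$ and $1/(2e)$, and we have no construction with bounded output weights for $1<R<R_0$. The factorial bound uses the analyticity of $\tanh$, and we do not know what replaces it for merely smooth activations. Finally, the networks of Theorem~\ref{t:chaos} are sensitive to exponentially small perturbations, as one would expect from \cite{WLL}, and we make no claim that gradient descent finds them.

\appendix

\section{The chaotic delay line}

Let $\TT=\R/2\pi\mathbb Z$. All integrals over tori use the uniform probability measure. For $\gamma\in\TT^p$ put
\[
S(\gamma)=p^{-1/2}\sum_{i=1}^p\cos\gamma_i,\qquad b_0=\sqrt p+2 .
\]

\subsection{Exact gates}

\begin{lemma}\label{l:gate}
Let $\mathcal S\subset[-1,1]$ be finite, and let $f:\TT^p\times\mathcal S\to\R$ be a trigonometric polynomial in its first argument. There is a bounded real function $w$ such that
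\[
\int_{b_0}^{b_0+1}\!\!\int_{\TT^p}w(\gamma,b)\tanh\big(S(\gamma-\alpha)+b+u\big)\,d\gamma\,db=f(\alpha,u)
\qquad\text{for all }\alpha\in\TT^p,\ u\in\mathcal S .
\]
\end{lemma}

\begin{proof}
For $y>0$ we have $\tanh y=1+2\sum_{j\ge1}(-1)^je^{-2jy}$. Thus, for $k\in\mathbb Z^p$ and $b>\sqrt p$,
\begin{equation}\label{e:bessel}
c_k(b):=\int e^{\mathrm ik\cdot\gamma}\tanh(S(\gamma)+b)\,d\gamma
=\mathbf 1_{k=0}+2\sum_{j\ge1}(-1)^je^{-2jb}\prod_{i=1}^p(-1)^{k_i}\mathcal I_{k_i}(2j/\sqrt p).
\end{equation}
Here the $\mathcal I_{k_i}$ are modified Bessel functions, which are positive on $(0,\infty)$.

Suppose that $\sum_{u\in\mathcal S}\lambda_uc_k(b+u)=0$ on $[b_0,b_0+1]$. Comparing powers of $e^{-2b}$ gives $\sum_u\lambda_ue^{-2ju}=0$ for all $j\ge1$, so $\lambda=0$ by the Vandermonde determinant. The functions $c_k(\cdot+u)$ are therefore linearly independent, and there are bounded $w_{k,u}$ with $\int w_{k,u}(b)c_k(b+u')\,db=\mathbf 1_{u=u'}$. The weight $e^{\mathrm ik\cdot\gamma}w_{k,u}(b)$ produces the function $(\alpha,u')\mapsto e^{\mathrm ik\cdot\alpha}\mathbf 1_{u=u'}$. Take linear combinations and real parts.
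\end{proof}

By \eqref{e:bessel} with $p=1$ and $k=3$, there is an absolute constant $b_*$ such that
\[
\mu_*=\int\cos(3\omega)\tanh(b_*+\cos\omega)\,d\omega\ne0 .
\]
Also $\mu_p=\int S\tanh S\,d\gamma\ge1/4$, because $y\tanh y\ge y^2-y^4/3$, $\int S^2=1/2$ and $\int S^4\le3/4$. Translation invariance, evenness and symmetry between the coordinates give
\begin{align}
\int_{\TT^p}\cos(\omega-\gamma_i)\tanh S(\gamma-\alpha)\,d\gamma&=p^{-1/2}\mu_p\cos(\omega-\alpha_i),\label{e:id1}\\
\int_\TT\cos(\gamma_i-3\omega)\tanh\big(b_*+\cos(\omega-\beta_i)\big)\,d\omega&=\mu_*\cos(\gamma_i-3\beta_i).\label{e:id2}
\end{align}

\subsection{Proof of Theorem~\ref{t:chaos}}

Let $C_0=\max(16,4/|\mu_*|)$, $R_0=2C_0$, $c=1/(8C_0^2)$ and $p=\lfloor R^2/C_0^2\rfloor$. For $R\ge R_0$ we have $cR^2\le(p-1)/4<(p-1)(\log2)/2$.

\smallskip\noindent\textbf{Step 1: the code.}
Fix $\eta'>0$. By \eqref{e:coding} there are $m=2k\ge4$ and a set $\mathcal C\subset\R^m$ of at most $2^{(p-1)k}$ codewords with distortion at most $D(cR^2)+\eta'$. Name each codeword by $k$ vectors in $\{0,1\}^{p-1}$.

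Step functions on boxes are dense in $L^2$ of the law of $x_0$. So there are finitely many affine functions $\ell_j$, and a function $\tilde\varphi(x)$ of their signs at $x$, with $\E(\varphi(x_0)-\tilde\varphi(x_0))^2\le\eta'$.

The $n$-th block consists of the times $(n-1)m<t\le nm$. Let $y^{(n)}\in\mathcal C$ be the codeword nearest to the values of $\tilde\varphi(x_t)$ on this block, with a fixed rule for ties. We send its name during the next block, each vector twice. That is, for $1\le l\le k$ and $t\in\{nm+2l-1,\,nm+2l\}$, let $a_t\in\{0,1\}^p$ be the $l$-th vector of the name with a final coordinate $0$ appended.

Then $a_t$ is a fixed function of $t\bmod m$ and of the signs of $\ell_j(x_{t-r})$, $1\le r\le2m$. Extend this function arbitrarily to all sign patterns, keeping the last coordinate $0$. Use it also for $1\le t\le m$, reading signs at times $\le0$ as $0$. Set $a_t=0$ for $t\le0$.

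\smallskip\noindent\textbf{Step 2: the angles.}
Let $M=\lceil L/2\rceil$ and $\epsilon=2\pi3^{-M}$. Define $\alpha_t,\beta_t\in\TT^p$ by
\begin{equation}\label{e:angles}
\beta_{t+1}=\alpha_t+\epsilon a_t,\qquad \alpha_{t+1}=3\beta_t .
\end{equation}
The last coordinate is a clock. Start it so that $\alpha_{1,p}=-\alpha_{2,p}=2\pi/(3^k-1)$. It then runs periodically through the $m$ distinct values $\pm2\pi3^j/(3^k-1)$, $0\le j<k$, and so determines $t\bmod m$.

For $i<p$, start from $\alpha_{1,i}=\beta_{1,i}=0$. Since $\alpha_{t+2}=3(\alpha_t+\epsilon a_t)$,
\begin{equation}\label{e:digits}
\frac{\alpha_{t,i}}{2\pi}=\sum_{l\ge1}a_{t-2l,i}\,3^{l-M}=\sum_{j=1}^{M-1}a_{t-2M+2j,i}\,3^{-j}\pmod 1 .
\end{equation}

\smallskip\noindent\textbf{Step 3: the network.}
For now we allow neurons whose activity is $\operatorname{sign}\ell_j(x_t)$. Make each of them the head of a chain of $2m$ neurons, in which every other member receives only a hidden weight $1$ from its predecessor. These neurons are atoms of total mass $1/8$. At time $t-1$, the activity of the $r$-th member is a fixed positive multiple of $\operatorname{sign}\ell_j(x_{t-r})$, or $0$ if $t\le r$.

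There are finitely many patterns of activity. Generic outgoing weights in $[-1,1]$ therefore deliver at time $t$ a scalar $u_t$ that determines the pattern. It lies in a finite set $\mathcal S\subset[-1,1]$, and $u_1=0$. Interpolating on the $m$ clock values, we can write $a_{t,i}=f_i(\alpha_t,u_t)$, where $f_i$ is a trigonometric polynomial in $\alpha$ that does not depend on $L$.

Add a constant neuron of mass $1/8$, with activity $\tanh1$ at all times $t\ge1$. Finally add three uniformly distributed populations of mass $1/4$ each. Their preactivations at time $t$ are to be
\[
\begin{array}{lll}
\text{torus:}&S(\gamma-\alpha_t),&\gamma\in\TT^p,\\[2pt]
\text{rings:}&b_*+\cos(\omega-\beta_{t,i}),&(i,\omega)\in\{1,\dots,p\}\times\TT,\\[2pt]
\text{gates:}&S(\gamma-\alpha_t)+b+u_t,&(\gamma,b)\in\TT^p\times[b_0,b_0+1].
\end{array}
\]
Take as biases the values of these expressions at $t=1$, and use the following hidden weights.
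\begin{itemize}
\item From the constant neuron, the weights that subtract $S(\gamma-\alpha_1)$, respectively $\cos(\omega-\beta_{1,i})$, at all times $t\ge2$. They are bounded by $8\sqrt p/\tanh1$.
\item From the chains to every gate, the weights that deliver $u_t$.
\item From ring neuron $(i,\omega)$ to torus neuron $\gamma$ and to gate $(\gamma,b)$, the weight $4\sqrt p\,\mu_*^{-1}\cos(\gamma_i-3\omega)$. Each ring has mass $1/(4p)$, so by \eqref{e:id2} this delivers $S(\gamma-3\beta_t)$ at time $t+1$.
\item From torus neuron $\gamma$ to ring neuron $(i,\omega)$, the weight $4\sqrt p\,\mu_p^{-1}\cos(\omega-\gamma_i)$. By \eqref{e:id1} this delivers $\cos(\omega-\alpha_{t,i})$.
\item From the gates to ring neuron $(i,\omega)$, the weight
\[
4\big(\cos(\omega-\epsilon)-\cos\omega\big)\,w_i^{c}+4\big(\sin(\omega-\epsilon)-\sin\omega\big)\,w_i^{s},
\]
where $w^c_i$ and $w^s_i$ represent $f_i\cos\alpha_i$ and $f_i\sin\alpha_i$ as in Lemma~\ref{l:gate}. Since $a_{t,i}\in\{0,1\}$, this delivers exactly $\cos(\omega-\alpha_{t,i}-\epsilon a_{t,i})-\cos(\omega-\alpha_{t,i})$.
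\end{itemize}
All remaining hidden weights vanish. By induction and \eqref{e:angles}, the preactivations have the stated form at all times. The weights in the last item are $O(3^{-M})$, and all others are at most $C_0\sqrt p\le R$. So $|\whh|\le R$ for large $L$.

\smallskip\noindent\textbf{Step 4: the output.}
Let $t=s+L$ with $s$ in block $n$. The name of $y^{(n)}$ consists of the $a_{t'}$ with $nm<t'\le(n+1)m$ and $t'\equiv t\pmod2$. For these times $L-2m<t-t'<L$. By \eqref{e:digits}, for large $L$ they occupy the ternary positions $M-(t-t')/2\in[1,m]$ of $\alpha_t$.

For given $L$, these positions and the place of $s$ in its block depend only on $t\bmod m$. Hence the entry of $y^{(n)}$ corresponding to $s$ equals $g_L(\alpha_t)$, where $g_L$ depends only on the clock and on the first $m$ digits of the other coordinates. Its values are entries of codewords, so only finitely many functions $g_L$ occur as $L$ varies.

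Each $g_L$ is continuous on the compact subset of $\TT^p$ where the clock takes one of its $m$ values and the other coordinates have all ternary digits in $\{0,1\}$. Approximate it there within $\eta'$ by a trigonometric polynomial. Lemma~\ref{l:gate} realizes this polynomial by output weights on the gates, with a bound $B$ independent of $L$ and $N$.

Let $Y^{(n)}$ and $\tilde Y^{(n)}$ be the values of $\varphi(x_t)$ and $\tilde\varphi(x_t)$ on block $n$. Then
\[
|Y^{(n)}-y^{(n)}|\le\operatorname{dist}(Y^{(n)},\mathcal C)+2|Y^{(n)}-\tilde Y^{(n)}| .
\]
Covering $\{1,\dots,N\}$ by complete blocks gives
\[
\LL_{L,N}\le\Big(1+\frac mN\Big)\Big(\sqrt{D(cR^2)+\eta'}+2\sqrt{\eta'}+\eta'\Big)^2 .
\]
This is less than $D(cR^2)+\eta$ if $\eta'$ is small and $N\ge L\ge L_0$.

It remains to replace $\operatorname{sign}\ell_j$ by $\tanh(\lambda\ell_j)$. For fixed $L$ and $N$, all activities converge pointwise as $\lambda\to\infty$, and the loss converges by dominated convergence. \qed

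\smallskip
If $x_t$ takes finitely many values, use instead a single chain headed by $\tanh\ell_1(x_t)$, with $\ell_1$ injective and nonzero on those values. Its activity takes finitely many patterns and determines the last $2m$ inputs, so no limit is needed. This proves Remark~\ref{r:finite}.

\section{Estimates on the hidden dynamics}

Let $\BB$ be the closed unit ball of $\HH$, and let $\Phi_x(h)=\tanh(Ah+\wxh\cdot(x,1))$. This map takes values in $\BB$, is jointly continuous in $(x,h)$, and is $R$-Lipschitz in $h$. Given inputs $x_1,x_2,\dots$, the \emph{orbit} of $h\in\BB$ is defined by $h_0=h$ and $h_t=\Phi_{x_t}(h_{t-1})$. We use the bound on the hidden weights only through
\begin{equation}\label{e:rows}
\|\whh(\theta,\cdot)\|\le R,\qquad\text{which gives}\qquad |Av(\theta)|\le R\|v\|,\quad\|A\|_{\HS}\le R .
\end{equation}
No constant in this appendix depends on the network or on the inputs.

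Write $s_n(X)$ for the singular values of an operator. We need $s_{2n-1}(XX')\le s_n(X)s_n(X')$ and Horn's inequality $\prod_{i\le n}s_i(XX')\le\prod_{i\le n}s_i(X)s_i(X')$ \cite[Ch.~1]{Simon}. If $X$ is a product of $k$ operators of Hilbert--Schmidt norm at most $K$, Horn's inequality and the AM--GM inequality give
\begin{equation}\label{e:horn}
s_n(X)^n\le\prod_{i\le n}s_i(X)\le(K^2/n)^{nk/2}.
\end{equation}

\subsection{Sorting orbits into bundles}

\begin{lemma}\label{l:labels}
For $R,\eta>0$ there are $C,c_1>0$ with the following property. For every $m$ and all inputs $x_1,\dots,x_m$, the points of $\BB$ can be labeled by positive integers at most $Ce^{(\bar r(R)+\eta)m}$, so that the orbits of any two points with the same label satisfy
\[
\|h_t-h_t'\|\le Ce^{-c_1t},\qquad1\le t\le m .
\]
The label can be taken to be a Borel function of the point and the inputs.
\end{lemma}

\begin{proof}
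By \eqref{e:rows} and Taylor's formula, $\|\Phi_x(h+v)-\Phi_x(h)-\Delta Av\|\le R^2\|v\|^2$, where $\Delta$ is multiplication by a function with values in $[0,1]$. By induction, a composition $G$ of $k$ such maps satisfies
\[
\|G(h+v)-G(h)-Xv\|\le C_{k,R}\|v\|^2,\qquad X=\Delta_kA\cdots\Delta_1A .
\]
Let $n_0=\lceil4R^2\rceil$. By \eqref{e:horn}, $s_{n_0}(X)\le2^{-k}$ and $\prod_{i\le n_0}\max(1,s_i(X))\le e^{k\bar r(R)}$. Cut $X\BB$ by a grid of mesh $1/(16\sqrt{n_0})$ in its first $n_0$ principal directions. For $k\ge4$ this gives at most $(33\sqrt{n_0})^{n_0}e^{k\bar r(R)}$ pieces of diameter at most $1/4$.

Fix $k\ge4$ with $(33\sqrt{n_0})^{n_0}\le e^{\eta k}$, and then $r_0>0$ with $2C_{k,R}\,r_0\le1/4$. Any set of diameter at most $r\le r_0$ now splits into at most $e^{(\bar r(R)+\eta)k}$ parts whose images under $G$ have diameter at most $r/2$.

Since $s_n(A)\le R/\sqrt n$, the ball $\BB$ splits into a bounded number of parts whose images at time $1$ have diameter at most $r_0$. Refine these parts successively, once for each $j\ge1$ with $1+jk\le m$. The resulting cells have images of diameter at most $2^{-j}r_0$ at time $1+jk$, and the Lipschitz bound controls the other times. This proves the estimate, with $c_1=(\log2)/k$.

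To obtain Borel labels, consider the pseudometric $\max_{1\le t\le m}C^{-1}e^{c_1t}\|h_t-h'_t\|$, in which each cell has diameter at most $1$. Run through a fixed dense sequence in $\BB$, keeping a point when its distance to all previously kept points exceeds $1$. At most one point per cell is kept, and by density every point of $\BB$ is within distance $1$ of a kept point. Label it by the rank of the first such kept point. This rule is Borel and at most doubles $C$.
\end{proof}

\subsection{Tight bundles are flat}

\begin{lemma}\label{l:flat}
For $R>0$ and $0<\epsilon<1/8$ there is $C$ such that the following holds for all integers $L,n\ge C$. Fix inputs $x_1,\dots,x_L$ and a set $\KK\subset\BB$ whose orbits stay within $e^{-\epsilon L}$ of one another for $0\le t\le L$. There is a linear space $V$ of real functions on $\KK$, with $\dim V\le n$, such that for all $a\in\HH$ and $L/2\le t\le L$,
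\[
\inf_{f\in V}\ \sup_{h\in\KK}\ |\langle a,h_t\rangle-f(h)|\le2\|a\|\,(C/n)^{t/2-2\epsilon L}.
\]
\end{lemma}

\begin{proof}
We may assume $R\ge1$ and $\KK\ne\emptyset$. Fix one orbit $(h^*_t)$ starting in $\KK$, and write $v_t=h_t-h_t^*$ for any other. For $\|v\|<1$ let
\[
\psi(v)=(1,v,v^{\otimes2},\dots)\in\mathcal F:=\bigoplus_{k\ge0}\HH^{\otimes k},\qquad\|\psi(v)\|^2=(1-\|v\|^2)^{-1}.
\]
None of the operators below depends on the point $h\in\KK$.

\smallskip\noindent\textbf{Step 1: one time step is a Hilbert--Schmidt operator on $\mathcal F$.}
We have $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, so the $k$-th Taylor coefficient of $\tanh$ at any real point is at most $2^k$ in modulus. Let $\sigma_k(\theta)$ be this coefficient at the preactivation of $h^*_{t+1}(\theta)$. If $\|v_t\|<r\le1/(4R)$, then \eqref{e:rows} gives
\[
v_{t+1}=\sum_{k\ge1}M_kv_t^{\otimes k},\qquad
(M_k\xi)(\theta)=\sigma_k(\theta)\langle\whh(\theta,\cdot)^{\otimes k},\xi\rangle,\qquad\|M_k\|_{\HS}\le(2R)^k .
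\]
Put $\Lambda=8R$ and $\tilde M_k=r^{k-1}M_k/\Lambda$. Then $v_{t+1}/(\Lambda r)=\sum_k\tilde M_k(v_t/r)^{\otimes k}$ and $\sum_k\|\tilde M_k\|_{\HS}\le1/2$. Taking tensor powers yields
\begin{equation}\label{e:carleman}
\psi\Big(\frac{v_{t+1}}{\Lambda r}\Big)=X_{t,r}\,\psi\Big(\frac{v_t}{r}\Big),\qquad
X_{t,r}=\sum_{j\ge0}\ \sum_{k_1,\dots,k_j\ge1}\tilde M_{k_1}\otimes\dots\otimes\tilde M_{k_j}.
\end{equation}
Each summand maps degree $k_1+\dots+k_j$ to degree $j$ and vanishes on the other degrees. The term $j=0$ is the identity in degree $0$. Hence $\|X_{t,r}\|_{\HS}\le\sum_j2^{-j}=2$.

The scale $r$ grows at each step, so \eqref{e:carleman} can be iterated only for a limited time. Set
\[
\rho=e^{-\epsilon L},\qquad r=\rho^{1/2},\qquad\ell=\lfloor\epsilon L/(4\log\Lambda)\rfloor .
\]
For large $L$ we have $r\Lambda^\ell\le\rho^{1/4}\le1/(4R)$, and $L/\ell$ is bounded in terms of $R$ and $\epsilon$. Iterate \eqref{e:carleman} and project on degree one. For $0\le i\le\ell$ and $t+i\le L$ we obtain operators $G_{t,i}:\mathcal F\to\HH$ with
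\begin{equation}\label{e:block}
v_{t+i}=G_{t,i}\,\psi(v_t/r),\qquad\|G_{t,i}\|\le r(2\Lambda)^\ell\le1,\qquad s_n(G_{t,\ell})\le\tfrac12(4/n)^{\ell/2}.
\end{equation}
The last bound follows from \eqref{e:horn}.

\smallskip\noindent\textbf{Step 2: resetting the scale.}
Let $\zeta=1/2-\epsilon$. We claim that for each $j$ with $j\ell\le L$ there is an operator $\Gamma_j$ on $\mathcal F$ such that
\begin{equation}\label{e:claim}
\psi(v_{j\ell}/r)\in\{\Gamma_j\xi:\|\xi\|\le2\}\ \text{ for all }h\in\KK,\qquad s_n(\Gamma_j)\le(C_j/n)^{\zeta j\ell}\ \text{ for all }n\ge1,
\end{equation}
where $C_j$ depends only on $j$, $R$ and $\epsilon$. For $j=0$ take the identity.

Assume \eqref{e:claim} for $j-1$, and put $E=2G_{(j-1)\ell,\ell}\,\Gamma_{j-1}$. By \eqref{e:block}, every $v_{j\ell}$ lies in the image of the unit ball under the compact operator $E$, and
\[
s_n(E)\le(C'/n)^{\zeta(j-1)\ell+\ell/2}=(C'/n)^{(\zeta j+\epsilon)\ell},\qquad C'=2\max(4,C_{j-1}).
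\]
Expand $v_{j\ell}=\sum_ny_ne_n$ in the left singular vectors of $E$ with nonzero singular value. Then $\sum y_n^2/s_n(E)^2\le1$. By hypothesis we also have $\sum y_n^2/\rho^2\le1$. Therefore
\[
v_{j\ell}/r=\Delta w\quad\text{with }\|w\|^2\le\tfrac12,\qquad\text{where}\quad\Delta e_n=\lambda_ne_n,\quad\lambda_n=\frac2r\min(s_n(E),\rho),
\]
and $\Delta$ vanishes on the orthogonal complement of the $e_n$.

Let $\Gamma_j$ act as $\Delta^{\otimes k}$ on symmetric tensors of degree $k$, and as zero on the orthogonal complement of the symmetric tensors. Then $\psi(v_{j\ell}/r)=\Gamma_j\psi(w)$ and $\|\psi(w)\|\le\sqrt2$. The operator $\Gamma_j$ is positive semidefinite. Its nonzero eigenvalues are the products $\prod_n\lambda_n^{k_n}$, one for each finitely supported sequence of nonnegative integers $(k_n)$. With $q=1/(\zeta j\ell)$ it follows that
\begin{equation}\label{e:euler}
\sum_ns_n(\Gamma_j)^q=\prod_n(1-\lambda_n^q)^{-1}.
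\end{equation}
We bound $\lambda_n^q$ in two ways. Since $\lambda_n\le2\rho^{1/2}\le\rho^{1/4}$ and $q\ge2/L$, we have $\lambda_n^q\le e^{-\epsilon/2}$. Since $2/r\le1/\rho$, we also have
\[
\lambda_n^q\le e^{\epsilon L/(\zeta\ell)}\,(C'/n)^{1+\epsilon/(\zeta j)} .
\]
As $L/\ell$ is bounded, so is $\sum_n\lambda_n^q$. The product \eqref{e:euler} is thus at most $\exp\big(\sum_n\lambda_n^q/(1-e^{-\epsilon/2})\big)\le C_j$. Hence $n\,s_n(\Gamma_j)^q\le C_j$, which proves \eqref{e:claim}.

\smallskip\noindent\textbf{Step 3: the space $V$.}
The number $j_*=\lfloor L/\ell\rfloor$ is bounded, and so are $C_1,\dots,C_{j_*}$. Let $n'=\lfloor(n-1)/j_*\rfloor$. Let $V$ be spanned by the constants and, for $1\le j\le j_*$, the coordinates of $\psi(v_{j\ell}/r)$ along the leading $n'$ eigenvectors of $\Gamma_j$. Then $\dim V\le n$.

Write $t=j\ell+i$ with $0\le i<\ell$. Here $j\ge1$, because $\ell\le\epsilon L\le t$. By \eqref{e:block},
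\[
\langle a,h_t\rangle=\langle a,h_t^*\rangle+\langle G_{j\ell,i}^*\,a,\psi(v_{j\ell}/r)\rangle .
\]
By \eqref{e:claim}, this function is within $2\|a\|\,s_{n'+1}(\Gamma_j)\le2\|a\|(j_*C_j/n)^{\zeta j\ell}$ of $V$. Finally, $\zeta j\ell\ge(1/2-\epsilon)(t-\epsilon L)\ge t/2-2\epsilon L$.
\end{proof}

\section{Proof of Theorem~\ref{t:plateau}}

Let $W$ be a network with $|\whh|\le R$ and $\|\why\|\le L^{(1/2-\kappa)L}$. We may assume $\LL_{L,N}(W)\le\E Y_0^2$, since $D\le\E Y_0^2$. All error terms below are uniform in $W$. Fix $0<\delta<\kappa/4$ and set
\[
m=\lfloor\delta L\rfloor,\qquad m'=\lfloor\delta m\rfloor,\qquad Q=\lceil L/m\rceil,\qquad K=\lfloor N/m\rfloor .
\]
As $L\to\infty$, $Q$ stays bounded and $K\to\infty$. For $1\le i\le K$, let $Y^{(i)},F^{(i)}\in\R^m$ collect the targets $Y_s$ and the outputs $F_{s+L}$ for $(i-1)m<s\le im$. Let $\GG_i=\sigma(x_t:t>im)$.

Apply Lemma~\ref{l:labels} with $\eta=\delta$ and length $m+m'$. For $1\le i\le K+Q$, let $U_i$ be the label of $h_{(i-1)m}$ relative to the inputs $x_{(i-1)m+1},\dots,x_{im+m'}$. It takes at most $M$ values, where
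\[
\log M\le(\bar r(R)+\delta)(1+\delta)m+O(1).
\]
For $0\le i\le K$ put $J_i=(U_{i+1},\dots,U_{K+Q})$.

Let $Z^{(i)}$ be $F^{(i)}$ plus independent Gaussian noise of covariance $\delta^2\,\mathrm{Id}$. By the chain rule,
\begin{equation}\label{e:chain}
I(Y^{(i)};Z^{(i)})\le I(Y^{(i)};\GG_i)+I(Y^{(i)};J_i\mid\GG_i)+I(Y^{(i)};Z^{(i)}\mid\GG_i,J_i).
\end{equation}
The first term is $o(m)$ by \eqref{e:future} and stationarity. We bound the averages over $i$ of the other two.

\smallskip\noindent\textbf{Step 1: information in the labels.}
Let $H_i=H(J_i\mid\GG_i)$. Since $J_{i-1}=(U_i,J_i)$, we have $H_{i-1}\le\log M+H(J_i\mid\GG_{i-1})$. Since $Y^{(i)}$ is $\GG_{i-1}$-measurable and $\GG_i\subset\GG_{i-1}$,
\[
I(Y^{(i)};J_i\mid\GG_i)\le H(J_i\mid\GG_i)-H(J_i\mid\GG_{i-1})\le H_i-H_{i-1}+\log M .
\]
The sum telescopes, with $H_0\ge0$ and $H_K\le Q\log M$. Hence
\begin{equation}\label{e:step1}
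\frac1K\sum_{i=1}^KI(Y^{(i)};J_i\mid\GG_i)\le\Big(1+\frac QK\Big)\log M .
\end{equation}

\smallskip\noindent\textbf{Step 2: information within a bundle.}
Fix $i\le K$, the inputs after time $im$, and the value of $J_i$. Consider any two input sequences compatible with these data. For each $j$ with $i<j\le K+Q$, they have the same label $U_j$ relative to the same inputs. So their states are within $Ce^{-c_1m'}$ of each other at all times in $[(j-1)m+m',\,jm+m']$. These intervals cover $[im+m',\,im+m'+L]$. For large $L$,
\[
Ce^{-c_1m'}\le e^{-\epsilon L},\qquad\epsilon=\min(\delta,c_1\delta^2/4).
\]
Thus Lemma~\ref{l:flat} applies to the set of possible states at time $im+m'$. Take $n=\lfloor L^{1-\delta}\rfloor$. The entries of $F^{(i)}$ are produced between $(1-2\delta)L$ and $L$ steps after that time. Each of them is therefore within
\[
2L^{(1/2-\kappa)L}(C/n)^{(1/2-3\delta)L}
\]
of the same space $V$. This is less than $1/L$ for large $L$, because $(1-\delta)(1/2-3\delta)>1/2-\kappa$. Consequently all possible values of $F^{(i)}$ lie within distance $\sqrt m/L$ of one subspace of $\R^m$ of dimension at most $n$.

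Let $\Sigma_i$ be the conditional covariance of $F^{(i)}$ given $(\GG_i,J_i)$. We have shown that, almost surely, its eigenvalues beyond the $n$-th sum to at most $m/L^2$. Data processing and the maximum entropy property of the Gaussian give
\[
I(Y^{(i)};Z^{(i)}\mid\GG_i,J_i)\le\frac12\E\log\det\Big(\mathrm{Id}+\frac{\Sigma_i}{\delta^2}\Big)
\le\frac n2\,\E\log\Big(1+\frac{\operatorname{tr}\Sigma_i}{\delta^2}\Big)+\frac m{2\delta^2L^2}.
\]
The bound on the loss gives $\sum_i\E\operatorname{tr}\Sigma_i\le\sum_i\E|F^{(i)}|^2\le4N\,\E Y_0^2=O(Km)$. By Jensen's inequality,
\begin{equation}\label{e:step2}
\frac1K\sum_{i=1}^KI(Y^{(i)};Z^{(i)}\mid\GG_i,J_i)=O(n\log L)=o(m).
\end{equation}

\smallskip\noindent\textbf{Step 3: conclusion.}
Let $r_\delta=(\bar r(R)+2\delta)(1+\delta)$. By \eqref{e:chain}, \eqref{e:step1} and \eqref{e:step2}, the average of $I(Y^{(i)};Z^{(i)})$ over $i$ is at most $mr_\delta$ for large $L$. Every $Y^{(i)}$ has the law of $Y^m$, and $D_m$ is convex and nonincreasing. Therefore
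\[
\frac N{Km}\LL_{L,N}(W)+\delta^2\ \ge\ \frac1{Km}\sum_{i=1}^K\E|Y^{(i)}-Z^{(i)}|^2\ \ge\ D_m(r_\delta)\ \ge\ D(r_\delta).
\]
Let $L\to\infty$, so that $N/(Km)\to1$. Then let $\delta\to0$ and use the continuity of $D$. \qed

\section{The small-signal delay line and training time}

\subsection{Proof of Theorem~\ref{t:linear}}

Fix $\eta>0$. Finite sums $\tilde\varphi=\sum_jb_j\tanh\ell_j$, with $\ell_j$ affine, are dense in $L^2$ of any probability measure on $\R^d$ \cite{Hornik}. Choose one with $\E(\varphi(x_0)-\tilde\varphi(x_0))^2\le\eta$, and let $M=1+\sum_j|b_j|$.

Let $n$ be the power of $2$ in $[L,2L)$. The Rudin--Shapiro signs $\varsigma_1,\dots,\varsigma_n\in\{\pm1\}$ satisfy $|\sum_j\varsigma_je^{\mathrm ij\theta}|\le\sqrt{2n}$ for all $\theta$ \cite{Rudin}. Put
\[
g=\frac R{4\sqrt{2n}}\ge\frac R{8\sqrt L},\qquad\delta=n^{-3}.
\]
Half of the neurons are uniformly distributed on $\TT$. They have no input weights, and the hidden weights among them are
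\[
\whh(\theta,\theta')=4g\sum_{j=1}^n\varsigma_j\cos\big((j+1)\theta-j\theta'\big),\qquad|\whh|\le4g\sqrt{2n}=R .
\]
The corresponding operator $A_0$ sends $\cos j\theta$ to $g\varsigma_j\cos(j+1)\theta$ for $1\le j\le n$, and annihilates $\cos j\theta$ for all other $j\ge0$.

The other half consists of finitely many atoms with activities $\tanh\ell_j(x_t)$. They deliver $\delta g\,\tilde\varphi(x_t)\cos\theta$ to the circle, through weights that are smaller than $R$ for large $L$. The preactivation on the circle then obeys
\[
z_1=0,\qquad z_{t+1}=A_0\tanh z_t+\delta g\,\tilde\varphi(x_t)\cos\theta .
\]
Let $\bar z_t$ solve the same recursion without the $\tanh$. For $s\ge1$, the coefficient of $\cos L\theta$ in $\bar z_{s+L}$ is $\varsigma_1\cdots\varsigma_{L-1}\,\delta g^L\tilde\varphi(x_s)$.

On cosine series we use the norm $\|\sum_{j\ge0}y_j\cos j\theta\|_g=\sum_j|y_j|g^{-j}$. For large $L$ we have $g\le1$, so this norm is submultiplicative. It follows that $\|\tanh z-z\|_g\le\|z\|_g^3$ whenever $\|z\|_g\le1/2$. In this norm $A_0$ has operator norm at most $1$, and $A_0^{n+1}=0$. Thus $\|\bar z_t\|_g\le2n\delta M$ and
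\[
z_t-\bar z_t=\sum_{j=1}^{\min(n,t-1)}A_0^j\,(\tanh z_{t-j}-z_{t-j}).
\]
For large $L$ we have $3n\delta M\le1/2$ and $n(3n\delta M)^3\le n\delta M$. Induction then gives $\|z_t\|_g\le3n\delta M$ for all $t$, and hence
\[
\|\tanh z_t-\bar z_t\|_g\le(n+1)(3n\delta M)^3=O(\delta n^{-2}).
\]
Take $\why=4\varsigma_1\cdots\varsigma_{L-1}\,\delta^{-1}g^{-L}\cos L\theta$ on the circle, and zero elsewhere. Then $F_{s+L}=\tilde\varphi(x_s)+O(n^{-2})$, uniformly in $s$ and in the inputs. For large $L$,
\[
\|\why\|\le32L^3(8\sqrt L/R)^L\le(9\sqrt L/R)^L .
\]
The limit superior in the theorem is therefore at most $\eta$, and $\eta$ was arbitrary. \qed

\subsection{Proof of Corollary~\ref{c:time}}

The output is linear in $\why$. Whatever the other weights do, \eqref{e:training} gives
\[
\partial_\tau\|\why\|^2=-\frac4N\sum_{s=1}^N\E\big[(F_{s+L}-Y_s)F_{s+L}\big]
=\frac1N\sum_{s=1}^N\E\big[Y_s^2-(2F_{s+L}-Y_s)^2\big]\le\E Y_0^2 .
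\]
For $\tau\le L^{(1-\kappa)L}$ and large $L$ we thus have $\|\why(\tau)\|\le L^{(1/2-\kappa/4)L}$, and Theorem~\ref{t:plateau} applies.

For the converse, Theorem~\ref{t:linear} provides networks $W^*$ with $\|\why^*\|\le(9\sqrt L/R)^L$ and loss tending to $0$. Freeze their input and hidden weights. The loss is then a convex quadratic function of $\why$, so its gradient flow started at $0$ satisfies
\[
\LL_{L,N}(W(\tau))\le\LL_{L,N}(W^*)+\frac{\|\why^*\|^2}{2\tau}.
\]
At $\tau=(100L/R^2)^L$ the last term is at most $(81/100)^L$. \qed

\end{document}
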